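# Correcting Before Voting: Majority Vote Matches Averaging in Heterogeneous Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sign-based federated training, the server returns the coordinatewise majority of one-bit votes. With heterogeneous data, this vote follows the median gradient instead of the mean. Known guarantees keep an error floor, converge slowly, or give the server more power than a vote. We show that the vote alone is enough. Our method, Majority Vote with Gradient Correction (MV-GC), corrects each gradient with nested trackers before any sign is taken. Under mean-squared smoothness, it finds an $\varepsilon$-stationary point with $n$ clients in $O(\varepsilon^{-2}+n^{-1}\varepsilon^{-3})$ rounds, which is optimal even with unrestricted messages. Under bounded variance alone, it needs $O(\varepsilon^{-2}\log^2(2n)+n^{-1}\varepsilon^{-4})$ rounds. Neither bound depends on the dimension, and heterogeneity enters only through an additive squared logarithm. Against Byzantine clients, MV-GC attains the optimal order of error. We also prove that computing a single average takes $\Theta(\log^2(1/\varepsilon))$ majority rounds in the worst case over $n$. Correction reduces this to a constant per step when the inputs move slowly.

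## I. Introduction

SignSGD with majority vote sends one bit per coordinate in each direction and tolerates faulty clients [1], [2]. Its server keeps no state and never reports how many clients voted each way. Some communication systems provide only this operation, including non-coherent wireless aggregation [3] and secure protocols for sign-based training [4].

Heterogeneous data are the main obstacle. A majority of signs is the sign of the median, which can point away from the mean [5]. Randomizing the signs reduces this bias, but the resulting bounds keep an error floor or decay slowly [6]–[9]. Jiang, Li, and Zhang [10] showed that the floor of one such method persists with exact gradients. They obtained optimal rates by replacing the vote with a server that accumulates numerical averages. To our knowledge, it has remained open whether this replacement is necessary.

Chen et al. [11] met a related bias in federated adaptive optimization. They showed that a drift correction added after a nonlinear optimizer leaves its fixed-point bias in place, while a correction added to the optimizer's input removes it. Their server averages real vectors. Their principle nevertheless raises two questions about voting:

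1. *Can a server that returns only majorities match the rates of exact averaging under arbitrary heterogeneity?*
2. *How many votes does it take to maintain the correction?*

**Key Challenges.** The correction in [11] contains the average of the clients' stored gradients, and averaging is the operation we lack. A vote reveals only $d$ bits about all $n$ clients together. Letting clients speak in turn costs a factor $n$, and we prove that recomputing an average from scratch can cost a squared logarithm. Stored gradients are also noisy, and adversarial clients can distort every vote.

**Our Approach and Contributions.** We keep corrections at several scales. Large corrections need many votes but are refreshed rarely, while small corrections need few votes and are refreshed often.

- We track the average of $n$ slowly moving vectors with a constant number of majority rounds per step, after a start-up cost (Theorem V.6).
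- We obtain dimension-free nonconvex rates with linear speedup in $n$, no error floor, and no bounded-gradient assumption (Theorem V.7). With exact gradients or mean-squared smoothness, they are optimal up to an absolute constant and the start-up cost.
- With a fraction $\delta\le1/3$ of Byzantine clients and heterogeneity $\zeta$, we reach gradient norm $O(\sqrt\delta\,\zeta)$. No protocol can improve this order [13].
- We prove a matching lower bound for tracking, valid for all randomized majority protocols (Theorem V.8).

## II. Related Works

**Sign methods under heterogeneity.** Table I lists the closest guarantees; see [9] for further momentum results. For faulty clients, Paz et al. [14] compute the exact robustness coefficient of a single vote and prove convergence with homogeneous data. That coefficient is of constant order even without adversaries.

*Table I. Gradient norm after $T$ rounds, with problem constants fixed. The norm is Euclidean unless marked. A dagger denotes mean-squared smoothness. In [10], $\omega$ is the compressor variance, and $1+\omega=d$ for scaled signs.*

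| Method | Server | Bound |
|---|---|---|
| Stochastic sign [6], as reported in [9] | majority | $d^{3/8}T^{-1/8}$ |
| Sun et al. [7] | majority | $dT^{-1/4}+dn^{-1/2}$ in $\ell_1$ |
| SSVR-MV, option 1 [8]† | majority | $(d/T)^{1/2}+dn^{-1/2}$ in $\ell_1$ |
| SSVR-MV, option 2 [8]† | randomly rounds the tally | $d^{1/4}T^{-1/4}$ |
| DVR-Q [10]† | accumulates averages | $\sqrt{1+\omega}\,(T^{-1/2}+(nT)^{-1/3})$ |
| **MV-GC** | majority | $T^{-1/2}\log(2n)+(nT)^{-1/4}$ |
| **MV-GC**† | majority | $T^{-1/2}+(nT)^{-1/3}$ |

**Drift correction and compression.** Control variates for client drift come from SCAFFOLD [15]. DIANA and EF21 compress the difference between a gradient and a stored estimate [16], [17]. Nested snapshots appear in variance reduction [18]. Kashin's theorem gives dimension-free compression with $O(d)$ bits [19]–[21]. The distributed methods in this list rely on an averaging server. Our local estimators and step rule are standard: minibatches, STORM [22], and normalized descent [23].

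**Computing with thresholds.** Padding a majority gate to change its threshold is folklore, and adaptive threshold queries are studied in [24]. Our lower bound uses Fourier anti-concentration in the style of Halász [25], together with the additive-energy inequality of [26], [27].

## III. Background and Preliminaries

**System model.** Clients have indices $1,\dots,n$. A fixed, unknown set $\mathcal H$ of at least $(1-\delta)n$ clients is honest, where $\delta\le1/3$ is known. Ordinary federated learning is the case $\delta=0$. We write $\operatorname{avg}_i$ for the average over $\mathcal H$, and $\bar z=\operatorname{avg}_i z_i$. The objective on $\mathbb R^d$ is
$$f(x)=\operatorname{avg}_i f_i(x),\qquad f_i(x)=\mathbb E_\xi\,\ell_i(x;\xi).$$
The norm $\|\cdot\|$ is Euclidean, and $\Pi_R$ is the projection onto the ball of radius $R$ around zero. We set $\operatorname{dir}(v)=v/\|v\|$ and $\operatorname{dir}(0)=0$.

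**The majority channel.** In one *round*, each honest client may evaluate one stochastic gradient. Every client then sends $b_i\in\{\pm1\}^d$, and all receive
$$\operatorname{Maj}(b_1,\dots,b_n)=\operatorname{sign}\Big(\sum_{i=1}^n b_i\Big),\qquad \operatorname{sign}(0)=1.$$
Thus a coordinate has outcome $+1$ exactly when at least $h=\lceil n/2\rceil$ clients vote $+1$. Nothing else is communicated, even at initialization. A minibatch of size $B$ is charged $B$ rounds.

A quantity is *public* if it is determined by past outcomes and shared random coins. The output must be public. Dishonest clients vote arbitrarily and may know everything except future random draws.

**Correction before a nonlinear map.** In [11], client $i$ stores a tracker $y_i$ of its own gradient, and the server stores $y=\operatorname{avg}_i y_i$. The client passes $g_i+y-y_i$ to its optimizer. With exact gradients and trackers, all clients then apply the nonlinear map to the same input. We use this placement with the vote as the nonlinear map.

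## IV. Correcting Before the Vote

### A. Motivation and Challenges

**Why Is Correction Needed?** The three-client example of [11] has losses $\frac12(x-x_i^*)^2$ with minimizers $0,1,5$. Voting on gradient signs leads to the median $1$, although the global minimizer is $2$. With ideal corrections, all three clients would vote $\operatorname{sign}(x-2)$.

**Why Identical Programs Cannot Learn the Correction.** Local memory alone does not repair the vote.

**Lemma IV.1** (Symmetry barrier, proof in Appendix D). *Let $n\ge3$ be odd, $\delta=0$, and gradients be exact. Suppose all clients run the same program, which uses neither their indices nor private coins. For every $L,\zeta>0$ and every number of rounds, there are $L$-smooth quadratics with $\operatorname{avg}_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ on which the output satisfies $\mathbb E\|\nabla f(\hat x)\|\ge\zeta/3$.*

We break this symmetry with the client indices.

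### B. Majority Vote with Gradient Correction

**A sign code.** Kashin's theorem [19] gives an absolute constant $c\in(0,1]$ and, for every $d$, a matrix $A\in\mathbb R^{2d\times d}$ with $A^\top A=I$ and $\|Ax\|_1\ge c\sqrt{2d}\,\|x\|$ for all $x$. With $W=A^\top/\sqrt{2d}$, this gives
$$\|Wb\|\le\|b\|_\infty,\qquad \langle x,W\operatorname{sign}(Ax)\rangle\ge c\|x\|.\tag{1}$$
Fix the absolute constants $\theta=c/16$, $J=\lceil\theta^{-2}\rceil$, and $\Gamma=J\theta$. To encode $r$ at radius $\rho$, set $r_0=\Pi_\rho(r)$ and compute
$$b_j=\operatorname{sign}(Ar_{j-1}),\qquad r_j=r_{j-1}-\theta\rho Wb_j\qquad(j=1,\dots,J).$$
The decoded vector is
$$Q_\rho(r)=\theta\rho\sum_{j=1}^JWb_j.\tag{2}$$
Decoding is linear, so averaging decoded vectors reduces to averaging bits.

**Counting by voting.** Suppose every client holds one bit. Split the clients into the first $h$ and the remaining $n-h$. For each nonempty group $I$, run $q$ steps of bisection on $[0,|I|]$ to estimate its number of $+1$ bits.

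To test a midpoint $u$, the members of $I$ vote their bits. Outside $I$, the $h-\lceil u\rceil$ clients with the smallest indices vote $+1$, and the others vote $-1$. Keep the upper half of the interval if the outcome is $+1$, and the lower half otherwise.

The two final midpoints give an estimate of the average bit. Applying this to all $2dJ$ code bits and decoding by (2) gives the *depth-$q$ estimate* of the average decoded vector.

**Nested trackers.** Each client keeps private trackers $y_{i,0},\dots,y_{i,K}$. Public vectors $y_0,\dots,y_K$ estimate their averages.

> **Algorithm 1: Tracking by majority vote**
>
> **Input:** accuracy $\varepsilon$, movement scale $\tau$, and range $R=8^K\varepsilon$ for an integer $K\ge0$.
>
> Let $k_0$ be the least integer $k\ge0$ with $8^k\ge\tau^2/\varepsilon^2$, capped at $K$. Set $\rho_k=8^k\varepsilon$, $p_k=2^{\max\{k-k_0,0\}}$, and $y_{i,K+1}=y_{K+1}=0$.
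>
> At step $t=0,1,\dots$, client $i$ holds $z_i^t$. For $k=K,\dots,0$, if $p_k$ divides $t$:
> 1. Each client sets $r_i=z_i^t-y_{i,k+1}$ and $y_{i,k}\leftarrow y_{i,k+1}+Q_{\rho_k}(r_i)$.
> 2. The clients vote to obtain the depth-$(4k+1)$ estimate $w$ of $\operatorname{avg}_iQ_{\rho_k}(r_i)$.
> 3. They set $y_k\leftarrow y_{k+1}+w$.
>
> **Return** $v^t=y_0$ at the end of step $t$.

Since $r_i=(z_i^t+y_{k+1}-y_{i,k+1})-y_{k+1}$, each level encodes the difference between a corrected input and the current public estimate. Its result supplies the correction for the next level.

> **Algorithm 2: MV-GC**
>
> For $t=0,\dots,N-1$:
> 1. Each client forms an estimate $m_i^t$ of $\nabla f_i(x^t)$.
> 2. Run step $t$ of Algorithm 1 on $z_i^t=\Pi_R(m_i^t)$, and set $u^t=\operatorname{dir}(v^t)$.
> 3. Set $x^{t+1}=x^t-(\varepsilon/L)u^t$.
>
> **Return** $\hat x$ drawn uniformly from $x^0,\dots,x^{N-1}$.

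If $\delta$ exceeds the absolute constant $\delta_0=1/(784\Gamma)$, an uncorrected vote already has the optimal order of error. In that case we replace step 2 by $u^t=W\operatorname{Maj}\big((\operatorname{sign}(Am_i^t))_i\big)$.

**Communication and stored state.** Every message is a vote, and the server stores nothing. Besides the common matrix $A$, a client stores $O(K+1)$ model-sized vectors.

## V. Convergence Analysis

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

**Assumption V.1** (Smoothness and noise). We have $f(x^0)-\inf f\le\Delta$ and $\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$. Samples are independent. Stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption V.2** (Heterogeneity scale). Let $\zeta(x)^2=\operatorname{avg}_i\|\nabla f_i(x)-\nabla f(x)\|^2$. If $\delta=0$, then $\zeta$ is any bound on $\zeta(x^0)$. If $\delta>0$, then $\zeta(x)\le\zeta$ for all $x$.

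**Assumption V.3** (Mean-squared smoothness, used only where stated). We have $\operatorname{avg}_i\mathbb E\|\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi)\|^2\le L^2\|x-x'\|^2$.

When $\delta=0$, Assumption V.2 places no restriction on the data. The next two lemmas describe one refresh of one level.

**Lemma V.4** (Encoding error, proof in Appendix D). *For all $r$ and $\rho>0$,*
$$\|r-Q_\rho(r)\|\le\rho/16+(\|r\|-\rho)_+.$$

**Lemma V.5** (Counting error, proof in Appendix D). *The depth-$q$ estimate takes at most $4Jq$ rounds and lies within $\Gamma\rho(2^{-q}+6\delta)$ of $\operatorname{avg}_iQ_\rho(r_i)$. If $\delta=0$ and $2^q>n$, rounding the counts makes it exact.*

Combining the levels gives a guarantee that does not depend on the optimizer.

**Theorem V.6** (Tracking, proof in Appendix C). *Suppose the honest inputs, which may depend on earlier outputs, satisfy $\|z_i^t\|\le R$ and $\operatorname{avg}_i\mathbb E\|z_i^t-z_i^{t-1}\|^2\le\tau^2$. Then Algorithm 1 satisfies*
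$$\mathbb E\|v^t-\bar z^t\|\le(\Gamma+2)\varepsilon+7\Gamma\delta R\tag{3}$$
*at every step. Its first $N$ steps use*
$$O\big(N\log^2(2+\tau/\varepsilon)+\log^2(2+R/\varepsilon)\big)\tag{4}$$
*rounds. If $\delta=0$, exact counting allows one factor of each squared logarithm to be replaced by $\log(2n)$.*

When $\tau=O(\varepsilon)$, the cost is a constant per step plus a start-up term. The distance between clients affects only the start-up term.

**Theorem V.7** (MV-GC, parameters and proof in Appendix C). *Suppose Assumptions V.1 and V.2 hold. Let $\varepsilon>0$ satisfy $\sqrt\delta\,\zeta\le\varepsilon\le\sqrt{L\Delta}$, and set $N=\lceil L\Delta/\varepsilon^2\rceil$. Then MV-GC attains $\mathbb E\|\nabla f(\hat x)\|\le C\varepsilon$ within $T$ rounds, as follows.*

*(i) With minibatch estimates and $\Lambda=\log(2+\min\{\sigma/\varepsilon,\sqrt n\})$,*
$$T=O\Big(\frac{L\Delta}{\varepsilon^2}\Lambda^2+\Big(\frac1n+\delta\Big)\frac{L\Delta\sigma^2}{\varepsilon^4}+\log^2\Big(2+\frac\zeta\varepsilon\Big)\Big).$$

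*(ii) If $\delta=0$ and Assumption V.3 holds, then with STORM estimates,*
$$T=O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma}{n\varepsilon^3}+\frac{\sigma^2}{n\varepsilon^2}+\log^2\Big(2+\frac{\zeta+\sigma}\varepsilon\Big)\Big).$$

For comparison, consider identical clients with unrestricted messages in high dimension. Since $T$ rounds draw at most $nT$ samples in $T$ batches, the lower bounds of [12] require $\Omega(L\Delta/\varepsilon^2+L\Delta\sigma^2/(n\varepsilon^4))$ rounds under bounded variance. Under mean-squared smoothness, they require the first three terms of (ii).

Apart from the start-up term, part (ii) is therefore optimal. For $\delta=0$, so is part (i) whenever $\sigma=O(\varepsilon)$ or $\sigma^2\ge n\varepsilon^2\log^2(2n)$.

The next theorem shows that the squared logarithms in (4) belong to the channel.

**Theorem V.8** (Cost of averaging, proof in Appendix C). *Let $\delta=0$, $n\ge64$, and $0<\varepsilon\le n^{-4}$. Each client is given $N$ vectors $z_i^t$ in the unit ball of $\mathbb R^d$. Suppose a randomized $T$-round majority protocol achieves $\mathbb E\|v^t-\bar z^t\|\le\varepsilon$ for every input and every $t$. Then*
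$$T\ge\frac N{16}\log_2n\,\log_2\frac1\varepsilon-1.$$

Taking $n=\lfloor\varepsilon^{-1/4}\rfloor$ gives $\Omega(N\log^2(1/\varepsilon))$. Rescaling the ball to radius $\tau/2\le R$ matches the first term of (4). Taking $N=1$ and radius $R$ matches the second. Neither term can therefore be improved uniformly in $n$.

**Scope of the Guarantees.** These are complexity results with large, unoptimized constants, and we report no experiments. The protocol uses client indices, full participation, and known problem parameters. Theorem V.8 concerns averaging, so it does not show that optimization needs the start-up term or the factor $\Lambda^2$. With adversaries, we claim optimality only for the final error.

### A. Proof Sketch

**Step 1: Counting error.** Level $k$ has radius $8^k\varepsilon$ and is counted to relative accuracy $O(16^{-k})$. These errors sum to $O(\varepsilon)$.

**Step 2: Stale trackers.** Take $\tau\approx\varepsilon$. Between refreshes of level $k$, an input moves by about $2^k\varepsilon$, far less than the radius. A second-moment bound makes the expected overflow $O(2^{-k}\varepsilon)$.

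**Step 3: Cost and descent.** Level $k$ uses $O(k+1)$ rounds about every $2^k$ steps, which sums to a constant per step. Normalized steps keep the gradients moving slowly, and a tracking error of $O(\varepsilon)$ suffices for descent.

**Step 4: The lower bound.** One client can affect the outcomes only through votes decided by a single ballot. Those votes must nearly determine each client's input. Anti-concentration shows that any fixed pattern of such close votes is very unlikely, so the protocol needs many possible transcripts.

## VI. Conclusion and Future Works

Correcting inputs before the vote removes its heterogeneity bias, and the corrections can themselves be maintained by voting. A majority server then matches an averaging server with exact gradients or mean-squared smoothness, up to constants and a start-up term. Open directions include removing $\Lambda^2$ under bounded variance, allowing partial participation, and obtaining practical constants.

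# Supplemental Appendix

## Appendix A. Proof Roadmap and Setup

Appendix B states two core lemmas. Appendix C proves the theorems from them, and Appendix D proves all the lemmas.

Write $g^t=\nabla f(x^t)$. For random vectors indexed by honest clients, define the norm $\|Z\|_{\rm rms}=(\operatorname{avg}_i\mathbb E\|Z_i\|^2)^{1/2}$. We use two elementary inequalities:
$$(u-\lambda)_+\le\frac{u^2}{4\lambda}\qquad(\lambda>0),\tag{5}$$
$$\langle g,\operatorname{dir}(v)\rangle\ge\|v\|-\|v-g\|\ge\|g\|-2\|v-g\|.\tag{6}$$

## Appendix B. Core Lemmas

**Lemma B.1** (Pathwise tracking error). *Fix a step $t$, and let $t_k=p_k\lfloor t/p_k\rfloor$ be the latest refresh of level $k$. If all honest inputs have norm at most $R$, then on every outcome*
$$\|v^t-\bar z^t\|\le\Big(\Gamma+\frac1{16}\Big)\varepsilon+7\Gamma\delta R+\sum_{k=k_0}^{K-1}\frac{\operatorname{avg}_i\|z_i^{t_k}-z_i^{t_{k+1}}\|^2}{2\rho_k}.$$

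**Lemma B.2** (Anti-concentration on a cube). *Let $n\ge2$ and $M\ge1$ be integers, and let $S$ be a finite set. Let $\mu_1,\dots,\mu_n$ be nonnegative functions on $\{0,1\}^S$, each with total mass at most $1$ and values at most $1/M$. Their convolution on $\mathbb Z^S$ is everywhere at most $M^{-(\log_2n)/2}$.*

## Appendix C. Proofs of the Main Results

### A. Proof of Theorem V.6: tracking

Since $0\le t_k-t_{k+1}\le p_k$, the triangle inequality gives $\|z^{t_k}-z^{t_{k+1}}\|_{\rm rms}\le p_k\tau$. The sum in Lemma B.1 is empty if $k_0=K$. Otherwise its expectation is at most
$$\sum_{k\ge k_0}\frac{4^{k-k_0}\tau^2}{2\cdot8^k\varepsilon}=\frac{\tau^2}{8^{k_0}\varepsilon}\le\varepsilon.$$
This proves (3).

The argument uses only the increments between steps $t_K$ and $t$. Hence (3) also holds for a conditional expectation whenever those increments satisfy the hypothesis under the same conditioning.

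Level $k$ is refreshed at most $N/p_k+1$ times. By Lemma V.5, the number of rounds is at most
$$4J\sum_{k=0}^K(N/p_k+1)(4k+1)=O\big(N(k_0+1)^2+(K+1)^2\big),$$
which is (4). If $\delta=0$, cap every depth at $\lceil\log_2(n+1)\rceil$ and round the capped counts. Those counts are exact, and the cost becomes $O((N(k_0+1)+K+1)\log(2n))$. ∎

### B. Proof of Theorem V.7: MV-GC convergence

**Step 1: Facts common to both parts.** We have $\|u^t\|\le1$, so each step has length at most $\varepsilon/L$. Assumption V.1 makes $f$ an $L$-smooth function. Therefore
$$f(x^{t+1})\le f(x^t)-\frac\varepsilon L\langle g^t,u^t\rangle+\frac{\varepsilon^2}{2L}.$$
Summing over $t$ gives
$$\frac1N\sum_{t<N}\mathbb E\langle g^t,u^t\rangle\le\frac{L\Delta}{N\varepsilon}+\frac\varepsilon2\le\frac{3\varepsilon}2.$$
It therefore suffices to prove, for an absolute constant $c'>0$, that
$$\mathbb E\langle g^t,u^t\rangle\ge c'\,\mathbb E\|g^t\|-C\varepsilon.\tag{7}$$

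Centering does not increase a mean square, so Assumption V.1 makes $\zeta(x)$ an $L$-Lipschitz function. Thus $\zeta(x^t)\le\bar\zeta$, where $\bar\zeta=\zeta+N\varepsilon$ if $\delta=0$ and $\bar\zeta=\zeta$ otherwise.

Each part supplies a number $V\ge\|m^t-g^t\|_{\rm rms}$. Set $C_1=112(\Gamma+3)$, and let $R$ be the least number of the form $8^K\varepsilon$ such that
$$R\ge C_1(\varepsilon+V^2/\varepsilon).\tag{8}$$
Then $K\ge2$, $R\ge C_1V$, and $V^2/R\le\varepsilon$.

If $\|g^t\|\le R/2$, inequality (5) gives
$$\|z_i^t-m_i^t\|=(\|m_i^t\|-R)_+\le(\|m_i^t-g^t\|-R/2)_+\le\frac{\|m_i^t-g^t\|^2}{2R}.$$
In that case,
$$\|v^t-g^t\|\le\|v^t-\bar z^t\|+\frac{\operatorname{avg}_i\|m_i^t-g^t\|^2}{2R}+\|\bar m^t-g^t\|.\tag{9}$$

**Step 2: Parameters and cost for part (i).** Let $m_i^t$ average $B$ fresh stochastic gradients at $x^t$, where
$$B=\max\{1,\lceil(n^{-1}+\delta)\sigma^2/\varepsilon^2\rceil\}.$$
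Set $s^2=\sigma^2/B$, $V^2=\bar\zeta^2+s^2$, and $\tau=\varepsilon+2s$. Then $s\le\min\{\sigma,\sqrt n\,\varepsilon\}$ and $\delta V^2\le2\varepsilon^2$. The minimality of $R$ gives $\delta R\le24C_1\varepsilon$.

Sampling takes $NB$ rounds. In (4), we have $\log(2+\tau/\varepsilon)=O(\Lambda)$ and
$$\log(2+R/\varepsilon)=O\big(\log(2+\zeta/\varepsilon)+\Lambda+\log(2+N)\big).$$
Since $\log^2(2+N)=O(N)$ and $N\le2L\Delta/\varepsilon^2$, this gives the stated bound on $T$. For $\delta>\delta_0$, voting takes only $2N$ rounds.

**Step 3: Alignment for $\delta\le\delta_0$.** Fix $t$. Let $\mathbb E'$ denote expectation conditional on the history before the samples of step $t_K$. Then $G=\|g^{t_K}\|$ is fixed, and
$$\|g^t-g^{t_K}\|\le2^K\varepsilon\le R/16.$$

Each increment of $m_i$ between steps $t_K$ and $t$ is a gradient change plus two minibatch noises, both drawn after the conditioning. Its conditional rms norm is at most $\varepsilon+2s=\tau$. Projection is nonexpansive, so (3) holds under $\mathbb E'$. We also have
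$$\operatorname{avg}_i\mathbb E'\|m_i^t-g^t\|^2\le V^2,\qquad\mathbb E'\|\bar m^t-g^t\|\le s/\sqrt{|\mathcal H|}\le\sqrt2\,\varepsilon.$$

*Case $G\le R/4$.* Here $\|g^t\|\le R/2$. Equations (3) and (9), with $\delta R\le24C_1\varepsilon$, give $\mathbb E'\|v^t-g^t\|\le C\varepsilon$. By (6),
$$\mathbb E'\langle g^t,u^t\rangle\ge\mathbb E'\|g^t\|-2C\varepsilon.$$

*Case $G>R/4$.* Here $3G/4\le\|g^t\|\le5G/4$ and $\|\Pi_Rg^t\|\ge3R/16$. Hence $g^t=\alpha\Pi_Rg^t$ with $1\le\alpha\le7G/R$. Nonexpansiveness gives $\|\bar z^t-\Pi_Rg^t\|\le\operatorname{avg}_i\|m_i^t-g^t\|$. By (3), (8), and the choice of $\delta_0$,
$$\mathbb E'\|v^t-\Pi_Rg^t\|\le\big[(\Gamma+2)\varepsilon+V\big]+7\Gamma\delta R\le\frac R{112}+\frac R{112}.$$
Apply (6) to $\Pi_Rg^t$ and multiply by $\alpha$. This gives
$$\mathbb E'\langle g^t,u^t\rangle\ge\mathbb E'\|g^t\|-\frac{14G}R\cdot\frac R{56}\ge\frac23\,\mathbb E'\|g^t\|.$$

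Taking expectations over the two cases proves (7).

**Step 4: Alignment for $\delta_0<\delta\le1/3$.** This is the usual voting argument; compare [14, Lemma 5.1]. Suppose the outcome in coordinate $j$ disagrees with the sign of $(Ag^t)_j\ne0$. Then at least $n/2-n/3=n/6$ honest clients voted for that outcome, so
$$|(Ag^t)_j|\le6\operatorname{avg}_i|(A(m_i^t-g^t))_j|.$$
Summing over coordinates gives
$$\langle g^t,u^t\rangle\ge\frac{\|Ag^t\|_1-12\operatorname{avg}_i\|A(m_i^t-g^t)\|_1}{\sqrt{2d}}\ge c\|g^t\|-12\operatorname{avg}_i\|m_i^t-g^t\|.$$
The last average has expectation at most $V\le\sqrt{2/\delta_0}\,\varepsilon$. This proves (7) and completes part (i).

**Step 5: Part (ii).** Set $a=\min\{1,\varepsilon/\sigma\}$, with $a=1$ if $\sigma=0$, and $B'=\lceil1/(an)\rceil$. Form $m_i^0$ as in Step 2. For $t\ge1$, let $\hat g_i^t(\cdot)$ be the gradient on a fresh minibatch of size $B'$, and set
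$$m_i^t=\hat g_i^t(x^t)+(1-a)\big(m_i^{t-1}-\hat g_i^t(x^{t-1})\big).$$
Write $e_i^t=m_i^t-\nabla f_i(x^t)$ and $\nu_i^t=\hat g_i^t-\nabla f_i$. Then $e_i^t=(1-a)e_i^{t-1}+w_i^t$, where
$$w_i^t=a\nu_i^t(x^t)+(1-a)\big(\nu_i^t(x^t)-\nu_i^t(x^{t-1})\big).$$
Given the past, the $w_i^t$ are centered and independent across clients. Assumptions V.1 and V.3 give $\|w^t\|_{\rm rms}^2\le(2a^2\sigma^2+2\varepsilon^2)/B'\le4\varepsilon^2/B'$. Unrolling the recursion yields
$$\|e^t\|_{\rm rms}^2\le s^2:=\frac{\sigma^2}B+\frac{4\varepsilon^2}{aB'}.$$
Our choices give $s^2\le5n\varepsilon^2$, $a^2s^2\le5\varepsilon^2$, and $s\le\sigma+2\varepsilon$. By induction, errors of different clients are uncorrelated. Hence $\mathbb E\|\bar m^t-g^t\|^2\le s^2/n\le5\varepsilon^2$.

Although each client's error may be large, its estimate moves slowly. Indeed,
$$m_i^t-m_i^{t-1}=\nabla f_i(x^t)-\nabla f_i(x^{t-1})-ae_i^{t-1}+w_i^t$$
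has rms norm at most $(1+\sqrt5+2)\varepsilon\le6\varepsilon$. We may therefore take $\tau=6\varepsilon$ and $V=\bar\zeta+\sigma+2\varepsilon$.

Smoothness gives $\|g^0\|\le\sqrt{2L\Delta}$. Thus $\|g^t\|\le3N\varepsilon\le3V\le R/2$ on every outcome. Equations (3) and (9) give $\mathbb E\|v^t-g^t\|\le C\varepsilon$, and (6) gives (7).

The number of rounds is at most $B+2NB'+O(N+\log^2(2+R/\varepsilon))$. We have $B'\le2+\sigma/(n\varepsilon)$ and $\log^2(2+R/\varepsilon)=O(\log^2(2+(\zeta+\sigma)/\varepsilon)+N)$. This proves part (ii). ∎

### C. Proof of Theorem V.8: cost of averaging

**Step 1: Random inputs.** Draw all input vectors independently and uniformly from the unit ball. Let $X_i$ collect the $N$ vectors of client $i$. Fix the protocol's coins so that $\mathbb E\sum_t\|v^t-\bar z^t\|\le N\varepsilon$. Call an input *successful* if this sum is at most $2N\varepsilon$. By Markov's inequality, success has probability at least $1/2$.

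For any centers $c_t$ and any $r,\lambda>0$,
$$\mathbb P\Big(\sum_t\|z_i^t-c_t\|\le r\Big)\le \mathrm e^{\lambda r}(d!/\lambda^d)^N,$$
because $\int_{\mathbb R^d} \mathrm e^{-\lambda\|u\|}du$ equals $d!/\lambda^d$ times the volume of the unit ball. Taking $r=2nN\varepsilon$ and $\lambda=Nd/r$ bounds this probability by $\beta:=(2\mathrm en\varepsilon)^{Nd}$.

Set $M=\lfloor1/(4n\beta)\rfloor$. Since $2\mathrm e\le8\le\sqrt n$, we have $8n\beta\le(n^3\varepsilon)^{Nd}\le\varepsilon^{Nd/4}$. Therefore
$$M\ge\varepsilon^{-Nd/4}.\tag{10}$$

**Step 2: Close votes.** A transcript $\omega$ consists of the outcomes of all $dT$ scalar votes. Let $\phi_i^\omega(x)\in\{0,1\}^{dT}$ indicate where client $i$ would vote $+1$ if it held $x$ and were shown the outcomes $\omega$.

Call a scalar vote *close* if the number of $+1$ ballots is $h-1$ or $h$. For an input with transcript $\omega$ and set of close votes $S$, define the *cell* of client $i$ as
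$$\{x:\ \phi_i^\omega(x)|_S=\phi_i^\omega(X_i)|_S\}.$$
Replace $X_i$ by any point of its cell. Counts in $S$ do not change. Every other count changes by at most one, which cannot change its outcome. By induction over rounds, the transcript remains $\omega$.

**Step 3: Success forces small cells.** Fix the inputs of all clients except $i$, and partition the values of $X_i$ by the transcript they produce. The output is constant on each class. By Step 1, the successful values in one class have probability at most $\beta$.

Fewer than $M$ classes have probability above $1/M$, and by Step 2 every cell lies inside one class. Hence the probability of success with a cell of client $i$ larger than $1/M$ is at most $M\beta\le1/(4n)$. By a union bound, with probability at least $1/4$ all $n$ cells have measure at most $1/M$.

**Step 4: Each pattern is unlikely.** Now fix a pair $(\omega,S)$. The vectors $Y_i=\phi_i^\omega(X_i)|_S$ are independent. Let $\mu_i$ be the law of $Y_i$ with all atoms heavier than $1/M$ removed.

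Suppose the run has transcript $\omega$, close set $S$, and all cells of measure at most $1/M$. Then each $Y_i$ lies in the support of $\mu_i$. Moreover, $\sum_iY_i$ is a fixed vector: its entries are $h$ where $\omega$ is $+1$, and $h-1$ elsewhere. By Lemma B.2, this event has probability at most $M^{-(\log_2n)/2}$.

There are at most $4^{dT}$ pairs $(\omega,S)$, so $1/4\le4^{dT}M^{-(\log_2n)/2}$. Taking logarithms and using (10) gives
$$2dT+2\ge\frac{Nd}8\log_2n\,\log_2\frac1\varepsilon.$$
Dividing by $2d$ proves the theorem. ∎

## Appendix D. Proofs of the Lemmas

### A. Proof of Lemma IV.1: symmetry barrier

Give $(n+1)/2$ clients the loss $\frac L2\|x\|^2$. Give all other clients $\frac L2\|x\|^2+\zeta x_1$ in one instance, and $\frac L2\|x\|^2-\zeta x_1$ in a second instance. Both instances satisfy the heterogeneity bound.

The first group always votes identically and decides every outcome. For fixed shared coins, the output is therefore the same in both instances. The two global gradients differ in norm by $\zeta(n-1)/n\ge2\zeta/3$ at every point. In one of the instances, the expected gradient norm is thus at least $\zeta/3$. ∎

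### B. Proof of Lemma V.4: encoding error

By scaling, take $\rho=1$. By (1),
$$\|r_j\|^2\le\psi(\|r_{j-1}\|),\qquad\psi(u)=u^2-2\theta cu+\theta^2.$$
For $u\ge1/16$, we have $\psi(u)\le u^2-\theta^2$. For $0\le u\le1/16$, convexity gives $\psi(u)\le\max\{\psi(0),\psi(1/16)\}\le1/256$. Hence
$$\|r_J\|^2\le\max\{1/256,\ 1-J\theta^2\}=1/256.$$
Finally, $r-Q_1(r)=(r-r_0)+r_J$ and $\|r-r_0\|=(\|r\|-1)_+$. ∎

### C. Proof of Lemma V.5: counting error

Consider one code bit. For the analysis, assign the bit $+1$ to every dishonest client, and let $n_I$ count the $+1$ bits in group $I$.

The padding is feasible. Indeed, $0<u<|I|\le h$ gives $0\le h-\lceil u\rceil\le h-1\le n-|I|$.

The number of $+1$ ballots differs from $n_I+h-\lceil u\rceil$ by at most $\delta n$. Outcome $+1$ therefore implies $n_I\ge u-\delta n$, and outcome $-1$ implies $n_I\le u+\delta n$. After $q$ steps, the midpoint is within $|I|2^{-q-1}+\delta n$ of $n_I$. If $\delta=0$ and $2^q>n$, this error is below $1/2$, so rounding recovers $n_I$.

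Adding the two groups estimates the average of all $n$ bits within $2^{-q}+4\delta$. That average is within $2\delta$ of the honest average. By (1) and (2), the decoded error is at most $J\theta\rho(2^{-q}+6\delta)$.

The $2dJ$ code bits form $2J$ blocks of $d$ bits, and each block takes at most $2q$ rounds. ∎

### D. Proof of Lemma B.1: pathwise tracking error

Since $p_k$ divides $p_{k+1}$, each refresh of level $k+1$ is followed in the same step by a refresh of level $k$. At the end of step $t$, the current trackers therefore satisfy
$$y_{i,k}-y_{i,k+1}=Q_{\rho_k}(z_i^{t_k}-y_{i,k+1}).$$
Likewise, $y_k-y_{k+1}$ is the depth-$(4k+1)$ estimate of the average of these vectors. Lemma V.5 gives
$$\|y_0-\operatorname{avg}_iy_{i,0}\|\le\sum_{k=0}^K\Gamma\rho_k(2^{-4k-1}+6\delta)\le\Gamma\varepsilon+7\Gamma\delta R.\tag{11}$$

Fix an honest client $i$, and define
$$o_k=(\|z_i^{t_k}-y_{i,k}\|-\rho_k/16)_+,\qquad D_k=\|z_i^{t_k}-z_i^{t_{k+1}}\|.$$
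Lemma V.4 and $\|z_i^{t_K}\|\le\rho_K$ give $o_K=0$. For $k<K$, the identity $\rho_{k+1}/16=\rho_k/2$ gives
$$\|z_i^{t_k}-y_{i,k+1}\|\le D_k+\rho_k/2+o_{k+1}.$$
By Lemma V.4 and (5),
$$o_k\le o_{k+1}+(D_k-\rho_k/2)_+\le o_{k+1}+\frac{D_k^2}{2\rho_k}.$$
We have $t_0=t$, and $D_k=0$ for $k<k_0$. Summing over levels yields
$$\|z_i^t-y_{i,0}\|\le\frac\varepsilon{16}+\sum_{k=k_0}^{K-1}\frac{D_k^2}{2\rho_k}.$$
Averaging over honest clients and adding (11) proves the lemma. ∎

### E. Proof of Lemma B.2: anti-concentration

We use the following result of [26] and [27, Corollary 2]. For every integer $k\ge1$ and every $U\subseteq\{0,1\}^S$, the equation
$$u_1+\dots+u_k=u_{k+1}+\dots+u_{2k}$$
has at most $|U|^{\log_2\binom{2k}k}$ solutions in $U^{2k}$. The number of solutions equals $\|\widehat{\mathbf 1_U}\|_{2k}^{2k}$, where the Fourier transform is defined on the torus with its uniform probability measure.

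Take $k=\lfloor n/2\rfloor$. The polytope $\{0\le\mu\le1/M,\ \sum\mu\le1\}$ has vertices $\mathbf 1_U/M$ with $|U|\le M$. By convexity of the norm and $\binom{2k}k\le4^k/\sqrt{\pi k}$,
$$\|\hat\mu_i\|_{2k}^{2k}\le M^{-2k+\log_2\binom{2k}k}\le M^{-\frac12\log_2(\pi k)}.$$
Fourier inversion and Hölder's inequality now give
$$\|\mu_1*\dots*\mu_{2k}\|_\infty\le\prod_{i=1}^{2k}\|\hat\mu_i\|_{2k}\le M^{-\frac12\log_2(\pi k)}.$$
If $n$ is odd, convolving with $\mu_n$ cannot increase the maximum, because its mass is at most one. Since $\pi k\ge2k+1\ge n$, the lemma follows. ∎
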